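\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bd}{{\boldsymbol d}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bm}{{\boldsymbol m}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}

\title{Exploiting Common Demands in Secretive Coded Caching with Layered Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In secretive coded caching, a server with $N$ files serves $K$ users with caches, and no user may learn anything about the files it has not demanded. Suthan, Chugh and Krishnan proposed a scheme that saves transmissions when demands coincide. Its rate is that of a delivery without keys plus a penalty term. We show that this scheme is not perfectly secretive, and that for some parameters no perfectly secretive scheme has its average rate at its cache size. We then give a perfectly secretive scheme with no penalty term, at the cost of extra key memory that does not depend on $N$. An extra memory of $O(\epsilon^{-1}\log K)$ files suffices to come within a factor $1+\epsilon$ of this rate. For every non-integer cache size $M$, we characterize the rates that are simultaneously achievable for all demand profiles, up to a factor depending only on $M$. Under the weaker, share-by-share secrecy criterion used in the earlier analysis, we remove the penalty with no extra memory.
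\end{abstract}

\section{Introduction}
\label{sec1}
A cache lets a network move part of its traffic to hours when the links are idle. Content is stored at the users in a placement phase, before their demands are known, and what is missing is sent in a delivery phase. Maddah-Ali and Niesen \cite{MaN} considered a server with $N$ files that broadcasts to $K$ users, each of which can store $M$ files. They showed that coding across the users' requests greatly lowers the delivery rate. Yu, Maddah-Ali and Avestimehr \cite{YMA} showed that some of the coded transmissions become redundant when several users want the same file, and that omitting them is optimal for uncoded placement.

Ravindrakumar \emph{et al.} \cite{RPKP} added the requirement that a user learn nothing about the files it has not demanded. Using secret sharing and keys, they achieved rate $K/(t+1)$ with memory $1+Nt/(K-t)$, for integer $t$. Schemes with fewer shares appear in \cite{MeR}. Fang, Liu and Kang found the end points of the worst-case tradeoff \cite{FLK1} and the whole tradeoff for three users \cite{FLK3}. They also lowered the memory for rate $K/(t+1)$ to $1+(N-1)t/(K-t)$, and proved this order-optimal when the demands must be hidden as well \cite{FLK2}. These results concern the worst-case rate. Suthan, Chugh and Krishnan \cite{SCK} instead sought the savings of \cite{YMA} in the secretive setting. Their main theorem states that, with the placement of \cite{RPKP}, all but a certain number $\Delta_t$ of the redundant transmissions can be omitted.

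In this work we study how much common demands can save, and what the savings cost. The proof in \cite{SCK} checks that no user can decode an additional \emph{share} of another file. This is weaker than the zero-leakage condition that the theorem asserts, and we treat both criteria.
\begin{itemize}
\item Under zero leakage, the theorem of \cite{SCK} fails. With its placement, no transmission can be saved unless all users demand the same file (Theorem~\ref{thm:nosave}). For some parameters its average rate cannot be achieved with any placement of that size (Remark~\ref{rem:false}).
\item With additional keys, whose size does not depend on $N$, the term $\Delta_t$ can be removed with zero leakage (Theorem~\ref{thm:main}). Keys of $O(\epsilon^{-1}\log K)$ files give this rate up to a factor $1+\epsilon$. The order $\log K$ is necessary when $N=K$ and $t$ is fixed.
\item For non-integer $M$, the rates that any scheme can achieve for all demand profiles at once are described by $\lfloor M\rfloor-1$ thresholds, up to a factor depending only on $M$ (Corollary~\ref{cor:char}). For $N\ge K$, the best guarantee on the rate per distinct demanded file is then of order $K^{1/\lfloor M\rfloor}$ (Corollary~\ref{cor:exp}).
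\item Under the share-by-share criterion, $\Delta_t$ can be removed with no more memory than in \cite{SCK}. The resulting rate is optimal for that placement of shares (Theorem~\ref{thm:weak}).
\end{itemize}
Under zero leakage and at equal memory, our gains over \cite{RPKP,FLK2} are for demands that concentrate on few files. For independent uniform demands we claim no gain over \cite{FLK2}, and we show that at most a constant factor can be gained (Corollary~\ref{cor:unif}).

Our keys solve a multi-message form of broadcast encryption \cite{FiN}. For a single message, the tradeoff between key storage and bandwidth is studied in \cite{Sun}.

Section~\ref{sec2} gives the model, the earlier schemes and the intuition. Section~\ref{sec3} proves the lower bounds. Section~\ref{sec4} presents the new schemes and matches them to these bounds.

\textit{Notations:} We write $[n]=\{1,\dots,n\}$, and we drop the braces around a single element in $A\cup k$ and $A\setminus k$. The coefficient $\binom nm$ is zero unless $0\le m\le n$. Strings are added over $\mathbb F_2$, and entropies are measured in units of one file.

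\section{Secretive Coded Caching}
\label{sec2}
Let $N,K\ge2$. The files $W=(W_1,\dots,W_N)$ are independent uniform strings of $F$ bits, and $W_{-a}$ denotes all files except $W_a$. From $W$ and private randomness, the server forms caches $Z_1,\dots,Z_K$ of at most $MF$ bits each. For every demand vector $\bd\in[N]^K$ it forms a transmission $X_\bd$ of $R_\bd F$ bits. The scheme is \emph{(perfectly) secretive} if, for all $\bd$ and $k$,
\begin{equation}
H(W_{d_k}\mid Z_k,X_\bd)=0,\qquad I(W_{-d_k};Z_k,X_\bd)=0. \label{eq:model}
\end{equation}
This is the definition used in \cite{SCK}. It forces $M\ge1$, which we assume throughout. The lower bounds hold for every $F$, and the constructions take $F$ suitably divisible.

Let $N_e(\bd)$ be the number of distinct files in $\bd$, and call $\bd$ \emph{constant} if $N_e(\bd)=1$. One user demanding each of these files is designated its \emph{leader}.

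\begin{definition}[Profile and tail]
The \emph{profile} of a set of users is the sorted list of the numbers of its members that demand each file. The profile of $\bd$ is that of $[K]$. We write $\bar R_\bd$ for the mean rate over all demand vectors with the profile of $\bd$. For an integer $m\ge0$, the \emph{tail} $\tau_\bd(m)$ is the number of users whose file is not among the $m$ most demanded files.
\end{definition}

A demand distribution is \emph{symmetric} if vectors with equal profiles are equally likely. The average rate is then $\mathbb E\,\bar R_\bd$. The uniform distribution is symmetric. So is any popularity law whose ranking of the files is uniformly random and unknown at placement.

The scheme $SCC_{keys}$ of \cite{RPKP} has a parameter $1\le t\le K-2$. Each file is independently encoded into shares $S_n^B$ of $F_s=F/\binom{K-1}t$ bits, indexed by the $t$-subsets $B$ of $[K]$. All the shares together determine $W_n$, while any $\binom{K-1}{t-1}$ of them are independent of it. Each $(t+1)$-subset $A$ has an independent uniform key $T_A$ of $F_s$ bits. User $k$ stores the shares and keys whose index contains $k$, which takes memory
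\[
M_t=1+\frac{Nt}{K-t}.
\]
For every $A$ the server sends $T_A+Y_A$, where
\begin{equation}
Y_A=\sum_{j\in A}S_{d_j}^{A\setminus j}. \label{eq:keyless}
\end{equation}
The rate is $K/(t+1)$. The shares of a file that a user lacks total exactly $F$ bits, so the placement has the following property.
\begin{itemize}
\item[($*$)] Given the shares of $W_n$ stored by one user, the other shares of $W_n$ are jointly uniform and in one-to-one correspondence with $W_n$.
\end{itemize}

\begin{lemma}[{\cite[Lemma 1]{YMA}}]
\label{lem:yma}
Let $0\le t\le K-1$ and let the $S_n^B$ be arbitrary strings of equal length. If $A$ contains no leader, then $Y_A$ is the sum of the $Y_{A'}$ over a family of sets $A'$ that each contain a leader. The family does not depend on the strings.
\end{lemma}

Without keys, the rate would therefore be
\begin{equation}
r_t(\bd)=\frac{\binom K{t+1}-\binom{K-N_e(\bd)}{t+1}}{\binom{K-1}t}
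=\sum_{i=1}^{N_e(\bd)}\frac{\binom{K-i}t}{\binom{K-1}t}
\le\min\Big\{N_e(\bd),\frac K{t+1}\Big\}. \label{eq:rt}
\end{equation}
The scheme $SCC_{common}$ of \cite{SCK} uses the same placement. It sends $T_A+Y_A$ when $A$ has profile $(t,1)$, and it sends $Y_A$ for every other $A$ that contains a leader. Theorem~2 of \cite{SCK} states that this scheme is secretive, with average rate
\begin{equation}
\mathbb E\Big[r_t(\bd)+\Delta_t\Big/\tbinom{K-1}t\Big] \label{eq:claimed}
\end{equation}
under uniform demands. Here $\Delta_t$ counts the sets $A$ of profile $(t,1)$ that contain no leader.

\subsection{Intuition behind this work}
A transmission without a key can leak information even when it reveals no single share.

\begin{example}
\label{ex:leak}
Let $K=4$, $t=2$ and $\bd=(1,1,1,2)$. The set $\{1,2,3\}$ has profile $(3)$, so $SCC_{common}$ sends $S_1^{23}+S_1^{13}+S_1^{12}$ without a key. User $4$ stores the other three shares of $W_1$. By ($*$), given $Z_4$ this sum is uniform and is a function of $W_1$. Hence user $4$ learns $F/3$ bits about $W_1$. In the same way, $\bd=(1,\dots,1,2)$ leaks at least $F_s$ bits for all $K$ and $1\le t\le K-2$.
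\end{example}

So the transmissions must be masked, and a short transmission needs keys of small joint entropy. A demand with many distinct files needs keys of large joint entropy. Since the caches are filled before the demand is known, they must hold several layers of keys. Each layer costs about one file of memory and is suited to some number $m$ of distinct files. It serves the $m$ most demanded files at a rate of order $m$, and the other users are served one at a time. This leads to the following definition.

\begin{definition}[Threshold rate]
Let
\[
P=\min\Big\{K,\;1+\frac{N-1}{M-1}\Big\},
\]
with $P=K$ when $M=1$. For $L\ge0$ and nonnegative integers $\bm=(m_1,\dots,m_L)$, put
\[
\Phi_\bm(\bd)=\min\big\{P,\;m_1+\tau_\bd(m_1),\dots,m_L+\tau_\bd(m_L)\big\}
\]
for nonconstant $\bd$, and $\Phi_\bm(\bd)=1$ for constant $\bd$.
\end{definition}

The quantity $P$ is the worst-case scale identified in \cite{FLK2}.

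\section{Necessary Conditions for Saving Transmissions}
\label{sec3}
All schemes in this section satisfy \eqref{eq:model}, and they need not be linear. We write $Z_\cS=(Z_k)_{k\in\cS}$. We use Han's inequality \cite{CoT}: for random variables $V_1,\dots,V_v$ and $Q$, the mean of $H(V_\cS\mid Q)$ over the $s$-subsets $\cS$ of $[v]$ is at least $\frac sv H(V_{[v]}\mid Q)$. The next lemma collects facts from \cite{FLK2,FLK3}.

\begin{lemma}
\label{lem:basic}
Each $Z_k$ is independent of $W$, and so is $X_\bd$ for nonconstant $\bd$. For every random variable $V$,
\begin{equation}
0\le H(Z_k\mid V,X_\bd,W_{d_k})\le H(Z_k\mid V)-H(W_{d_k}\mid V,X_\bd). \label{eq:peel}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $a=d_k$. By \eqref{eq:model}, $W_{-a}$ is independent of $(Z_k,X_\bd,W_a)$. Hence $I(W;Z_k)=I(W_a;Z_k)$ and $I(W;X_\bd)=I(W_a;X_\bd)$. The first quantity vanishes by secrecy under a demand in which user $k$ asks for another file. For nonconstant $\bd$, the second vanishes by secrecy at a user $j$ with $d_j\ne a$. Finally, decodability gives $H(Z_k\mid V,X_\bd)=H(W_a\mid V,X_\bd)+H(Z_k\mid V,X_\bd,W_a)$, which implies \eqref{eq:peel}.
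\end{IEEEproof}

We first show that no change of delivery can repair Example~\ref{ex:leak} while keeping any of the savings.

\begin{theorem}
\label{thm:nosave}
With the placement of $SCC_{keys}$, every secretive delivery has $R_\bd\ge K/(t+1)$ for every nonconstant $\bd$.
\end{theorem}
\begin{IEEEproof}
Take users $j,k$ with $d_j\ne d_k=a$, and let $V=(Z_j,X_\bd,W_{-a})$. By \eqref{eq:model} at user $j$, the file $W_a$ is independent of $V$. By ($*$), $V$ determines all shares of the files other than $W_a$. So $V$ determines all of $Z_k$, except possibly the shares of $W_a$ and the keys whose index contains $k$ but not $j$. There are $\binom{K-2}{t-1}+\binom{K-2}t=\binom{K-1}t$ of these, and thus $H(Z_k\mid V)\le1$. Now \eqref{eq:peel} gives $H(Z_k\mid Z_j,X_\bd,W)=0$.

This holds for any two users with different demands. Since $\bd$ is nonconstant, applying it at most twice shows that $(Z_j,X_\bd,W)$ determines every cache. In particular it determines the $\binom{K-1}{t+1}$ keys that user $j$ lacks, which are independent of $(Z_j,W)$. Therefore
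\[
R_\bd\ge I(X_\bd;W\mid Z_j)+H(X_\bd\mid Z_j,W)\ge1+\binom{K-1}{t+1}\Big/\binom{K-1}t=\frac K{t+1}.
\]
\end{IEEEproof}

From now on the placement is arbitrary. We need a cut-set bound and a bound for small caches. The latter adapts the worst-case argument with alternative demands in \cite[Theorem 2]{FLK2} to a prescribed demand.

\begin{lemma}
\label{lem:cut}
For every $\bd$, we have $\bar R_\bd\ge1$ and $\bar R_\bd\ge\frac12\min\{N_e(\bd),N/(2M)\}$.
\end{lemma}
\begin{IEEEproof}
Let $\cS$ be a set of $s\ge1$ users with distinct demands. The rate is at least the entropy of their $s$ files given $Z_\cS$. Lemma~\ref{lem:basic} gives $I(W;Z_\cS)\le(s-1)M$. Averaging over the relabellings of the files with Han's inequality, and then over those of the users, yields $\bar R_\bd\ge s\,(1-(s-1)M/N)$. Take $s=1$ and $s=\min\{N_e(\bd),1+\lfloor N/(2M)\rfloor\}$.
\end{IEEEproof}

\begin{lemma}
\label{lem:small}
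If $M\le5/4$, then $R_\bd\ge P/8$ for every nonconstant $\bd$.
\end{lemma}
\begin{IEEEproof}
Put $\mu=M-1$, and note that $P\ge2$. By Lemma~\ref{lem:basic}, every nonconstant $\be$ satisfies
\begin{equation}
H(Z_k\mid X_\be,W_{e_k})\le\mu. \label{eq:res}
\end{equation}
Let $\cS$ be a set of $j$ users, $1\le j<K$. Choose $\be$ in which all of $\cS$ demand $W_1$, and $p=\min\{N-1,K-j\}$ other users demand distinct other files. Apply secrecy at one member of $\cS$ and \eqref{eq:res} at the remaining members. This gives
\begin{equation}
I(W_{-1};Z_\cS,X_\be\mid W_1)\le(j-1)\mu. \label{eq:coal}
\end{equation}
The files are independent, so one of the $p$ users, say $k$, has $H(W_{e_k}\mid Z_\cS,X_\be,W_1)\ge1-(j-1)\mu/p$. If $j<P/2$, then $p\ge\mu(P-1)$, and \eqref{eq:peel} gives
\[
H(Z_k\mid Z_\cS,W_1)\ge1-\frac{j-1}{P-1}\ge1-\frac jP.
\]
Also $H(Z_k\mid W_1)\ge1$ for every $k$, by Lemma~\ref{lem:basic} for a nonconstant demand in which user $k$ asks for $W_2$.

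Adding users one at a time, we obtain a set $\cS$ of size $s=\lceil P/2\rceil<K$ with $H(Z_\cS\mid W_1)\ge\sum_{j=0}^{s-1}(1-j/P)\ge3s/4$. By \eqref{eq:coal}, $H(Z_\cS\mid W)\ge3s/4-s\mu$. Using \eqref{eq:res} for $\bd$, we conclude that
\[
R_\bd\ge I(X_\bd;Z_\cS\mid W)\ge3s/4-2s\mu\ge s/4\ge P/8.
\]
\end{IEEEproof}

\begin{corollary}
\label{cor:unif}
Under uniform demands, every secretive scheme has average rate at least $P/33$.
\end{corollary}
\begin{IEEEproof}
The demand is nonconstant with probability at least $1/2$, so Lemma~\ref{lem:small} settles the case $M\le5/4$. Otherwise let $\nu=\min\{N,K\}$ and $y=\min\{K,N/(2M)\}$. Lemma~\ref{lem:cut} gives $\bar R_\bd\ge yN_e(\bd)/(2\nu)$. Also $\mathbb E N_e(\bd)\ge N(1-e^{-\nu/N})\ge(1-1/e)\nu$. The average rate is thus at least $\max\{1,0.316\,y\}$, while $P\le1+10y$.
\end{IEEEproof}

\begin{remark}
\label{rem:false}
Let $N=2$ and $t=\lceil\log_2K\rceil$, with $K$ large. A given $(t+1)$-set has profile $(t,1)$ with probability $(t+1)2^{-t}$. So \eqref{eq:claimed} is at most $2+K2^{-t}\le3$. At memory $M_t$, however, $P\ge K/(2t)$, which is unbounded. Hence no secretive scheme with memory $M_t$ achieves \eqref{eq:claimed} for these parameters.
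\end{remark}

The main result of this section bounds the rates of all profiles at once.

\begin{theorem}
\label{thm:conv}
Let $0<\gamma\le1/2$, and let $L\ge0$ be an integer with $M\le(1-\gamma)(L+2)$. For every secretive scheme with memory $M$, there are thresholds $\bm=(m_1,\dots,m_L)$ such that
\[
\bar R_\bd\ge\frac{\gamma^2}{51}\,\Phi_\bm(\bd)\qquad\text{for all }\bd.
\]
\end{theorem}
\begin{IEEEproof}
By Lemmas~\ref{lem:cut} and~\ref{lem:small}, we need only treat $M>5/4$ and nonconstant $\bd$. With $\nu=\min\{N,K\}$, we then have
\begin{equation}
P\le4\nu,\qquad P\le1+5N/M. \label{eq:P}
\end{equation}
As in \cite{Tian}, run independent copies of the scheme on separate parts of the files, one for each relabelling of the users and the files. The result is secretive, has memory $M$, and has rate $\bar R_\bd$ for $\bd$. In it, $H(Z_\cS)=h(|\cS|)$ depends only on $|\cS|$. We work with this scheme. By submodularity, the increments $\delta_j=h(j+1)-h(j)$, $0\le j<K$, are nonincreasing, and $\delta_0\le M$. The rest of the proof has three stages.

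\textit{Stage 1: Choice of the thresholds.}
Put $\theta=1-\gamma$. For $0\le i\le L+1$, let $b_i$ be the number of indices $j$ with $\delta_j>(L+2-i)\theta$. Thus $0=b_0\le b_1\le\dots\le b_{L+1}\le K$. Define
\[
\sigma_i=b_1+\dots+b_i,\qquad x_i=4\sigma_i/\gamma,\qquad m_i=\lfloor x_i\rfloor,
\]
with $\sigma_0=0$. These numbers depend only on the placement.

Fix $i$. If exactly $w$ of the numbers $b_1,\dots,b_i$ exceed $j$, then $j\ge b_{i-w}$, and so $\delta_j\le(L+2-i+w)\theta$. Summing over $j<b_i$ gives
\begin{equation}
h(b_i)\le(L+2-i)\theta b_i+\theta\sigma_i. \label{eq:h}
\end{equation}
We claim that
\begin{equation}
x_{L+1}\ge2\nu. \label{eq:top}
\end{equation}
This is clear if $b_{L+1}=K$. Otherwise take a set $\cS$ of size $b_{L+1}$ and a demand $\be$ with $\nu$ distinct files. For every $k$, \eqref{eq:peel} gives $H(W_{e_k}\mid Z_\cS,X_\be)\le H(Z_k\mid Z_\cS)\le\theta$. The files are independent of each other and jointly independent of $X_\be$. With \eqref{eq:h}, this gives
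\[
\gamma\nu\le I(W;Z_\cS,X_\be)\le h(b_{L+1})\le2\sigma_{L+1},
\]
which is \eqref{eq:top}.

\textit{Stage 2: A long tail forces two consecutive $b_i$ to be close.}
Fix a nonconstant $\bd$ and put $q=\bar R_\bd+N_e(\bd)$. We show that, for $0\le i\le L$,
\begin{equation}
\min\{\tau_\bd(m_i),\;b_{i+1}-b_i\}\le2q/\gamma. \label{eq:key}
\end{equation}
Suppose that this minimum, call it $u$, exceeds $2q/\gamma$. Write $s=b_i$, $v=b_{i+1}$ and $\lambda=(L+1-i)\theta$. Then $\delta_j>\lambda$ for $j<v$, and $\delta_s\le\lambda+\theta$. Let $Q$ consist of $X_\bd$ and the demanded files, so that $H(Q)\le q$. Since $v\ge u>2q/\gamma$, Han's inequality gives an $s$-subset $\cS$ of $[v]$ with
\[
H(Z_\cS\mid Q)\ge\frac sv\,(h(v)-q)\ge(\lambda-\gamma/2)s.
\]
By \eqref{eq:h}, it follows that $I(Z_\cS;Q)\le(\theta+\gamma/2)s+\theta\sigma_i\le2\sigma_i$.

For each demanded file $W_a$, put $\ell_a=I(W_a;Z_\cS,X_\bd)$. The files are independent of each other and jointly independent of $X_\bd$, so $\sum_a\ell_a\le I(Z_\cS;Q)\le2\sigma_i$. Hence at most $m_i$ demanded files have $\ell_a>\gamma/2$, and at least $\tau_\bd(m_i)$ users $k$ have $\ell_{d_k}\le\gamma/2$. None of these users is in $\cS$, because members of $\cS$ have $\ell_{d_k}=1$. Let $\cT$ consist of $u$ of them. For $k\in\cT$, \eqref{eq:peel} gives
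\[
H(Z_k\mid Z_\cS,Q)\le\delta_s-(1-\gamma/2)\le\lambda-\gamma/2.
\]
Since $s+u\le v$, we obtain
\[
\lambda u\le h(s+u)-h(s)=H(Z_\cT\mid Z_\cS)\le q+(\lambda-\gamma/2)u.
\]
Thus $u\le2q/\gamma$, a contradiction. This proves \eqref{eq:key}.

\textit{Stage 3: The rate bound.}
If $N_e(\bd)>N/(2M)$, then Lemma~\ref{lem:cut} and \eqref{eq:P} give $\Phi_\bm(\bd)\le P\le21\bar R_\bd$. Otherwise Lemma~\ref{lem:cut} gives $q\le3\bar R_\bd$, and it suffices to prove $\Phi_\bm(\bd)\le17q/\gamma^2$.

Let $i$ be the least index in $\{0,\dots,L\}$ with $\tau_\bd(m_i)\le2q/\gamma$, and let $i=L+1$ if there is none. If $i=0$, then $P\le K=\tau_\bd(0)\le2q/\gamma$, and we are done. If $i\ge1$, then $\tau_\bd(m_{i-1})>0$, so $x_{i-1}<m_{i-1}+1\le N_e(\bd)\le q$. Also $b_i\le b_{i-1}+2q/\gamma$ by \eqref{eq:key}. Therefore
\[
x_i=x_{i-1}+4b_i/\gamma\le2x_{i-1}+8q/\gamma^2\le8.5\,q/\gamma^2.
\]
For $i\le L$ this gives $\Phi_\bm(\bd)\le x_i+2q/\gamma\le9.5\,q/\gamma^2$. For $i=L+1$, \eqref{eq:P} and \eqref{eq:top} give $\Phi_\bm(\bd)\le P\le2x_{L+1}\le17q/\gamma^2$.
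\end{IEEEproof}

\section{An Improved Secretive Coded Caching Scheme}
\label{sec4}
We call the new scheme $SCC_{layers}$. It rests on an explicit binary secret sharing scheme. An \emph{$s$-array} $U$ assigns a string $U(B)$ of a fixed length to each $s$-subset $B$ of $[K]$. We write $U|_k$ for the entries whose index contains $k$. Define the $(s+1)$-array $\partial U$ by
\[
(\partial U)(A)=\sum_{j\in A}U(A\setminus j),
\]
and call arrays of this form \emph{exact}.

\begin{lemma}
\label{lem:share}
Let $0\le s\le K-1$ and $k\in[K]$. An exact $(s+1)$-array $G$ is determined by the $\binom{K-1}s$ entries $G|_k$, and these can take arbitrary values. If $U$ is a uniform $s$-array, then $\partial U$ is uniform over the exact arrays and independent of $U|_k$.
\end{lemma}
\begin{IEEEproof}
Every term of $\partial\partial U$ occurs twice, so $\partial\partial U=0$. Hence an exact $G$ satisfies $G(A)=\sum_{j\in A}G((A\cup k)\setminus j)$ whenever $k\notin A$. For $k\notin B$, the entry $(\partial U)(B\cup k)$ equals $U(B)$ plus entries of $U|_k$. So $U\mapsto(U|_k,(\partial U)|_k)$ is a bijection, and the claims follow.
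\end{IEEEproof}

A string cut into $\binom{K-1}s$ equal blocks can thus be identified with the exact array $G$ that has these blocks as $G|_1$.

The next lemma constructs a \emph{key layer}. It applies the keyed multicast of \cite{RPKP} to a random pad in place of the library, with linear functions as demands as in \cite{WSJ}. Its memory therefore does not depend on $N$.

\begin{lemma}[Key layer]
\label{lem:layer}
Let $c\ge1$ be rational and $0\le s\le K-1$. There are keys, of size $1+\frac{(c-1)s}{K-s}$ per user, with the following property. Let $Y_0$ have $F$ bits and $Y_1$ have $(r-1)F$ bits, where $1\le r\le c$, and cut each into $\binom{K-1}s$ equal blocks. Let $\phi_1,\dots,\phi_K$ be linear maps from a block of $Y_1$ to a block of $Y_0$, applied to all blocks. The strings and maps may be chosen after the keys are placed. Then a transmission of rate
\[
r-1+\frac K{s+1}
\]
lets each user $k$ recover $Y_0+\phi_kY_1$. The joint law of this transmission and the keys of user $k$ depends on $(Y_0,Y_1)$ only through $Y_0+\phi_kY_1$.
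\end{lemma}
\begin{IEEEproof}
Take a uniform $s$-array $U$ with entries of $(c-1)F/\binom{K-1}s$ bits. Take also an independent uniform $(s+1)$-array $T$ with entries of $F/\binom{K-1}s$ bits. User $k$ stores $U|_k$ and $T|_k$, which have the stated size.

At delivery, regard $Y_0$ and $Y_1$ as exact $(s+1)$-arrays, and shorten the entries of $U$ to the length of those of $Y_1$. The server sends
\[
X_1=Y_1+\partial U,\qquad X_0(A)=Y_0(A)+T(A)+\sum_{j\in A}\phi_jU(A\setminus j)\quad(|A|=s+1).
\]
The array $X_1$ is exact, so it takes $(r-1)F$ bits. The array $X_0$ takes $KF/(s+1)$ bits. For $A\ni k$,
\begin{equation}
X_0(A)+\phi_kX_1(A)=(Y_0+\phi_kY_1)(A)+T(A)+\sum_{j\in A\setminus k}(\phi_j+\phi_k)U(A\setminus j). \label{eq:layer}
\end{equation}
User $k$ stores every key on the right. It therefore finds $(Y_0+\phi_kY_1)|_k$, which determines the exact array $Y_0+\phi_kY_1$.

Now fix $(Y_0,Y_1)$. By Lemma~\ref{lem:share}, the keys of user $k$, the array $X_1$ and the entries $X_0(A)$ with $k\notin A$ are independent and uniform. By \eqref{eq:layer}, the other entries of $X_0$ are functions of these and of $Y_0+\phi_kY_1$.
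\end{IEEEproof}

We will choose $s$ by the following rule. Given $\mu>0$, take the largest $s\le K-1$ with $(c-1)s/(K-s)\le\mu$. Either $s=K-1$ or $(c-1)(s+1)>\mu(K-s-1)$. In both cases,
\begin{equation}
1+\frac{(c-1)s}{K-s}\le1+\mu,\qquad\frac K{s+1}\le1+\frac{c-1}\mu. \label{eq:rule}
\end{equation}

The scheme $SCC_{layers}$ has an integer parameter $0\le t\le K-1$ and a list of pairs $(c_i,s_i)$. Regard the files as exact $(t+1)$-arrays. The placement has two parts.
\begin{itemize}
\item \emph{Base.} Put $U_1=0$. For $n\ge2$, independently draw a uniform $t$-array $U_n$ subject to $\partial U_n=W_n+W_1$. Draw also an independent uniform $(t+1)$-array $T$ with entries of the same length. User $k$ stores $T|_k$ and $U_n|_k$ for $n\ge2$. This takes memory $1+(N-1)t/(K-t)$. The idea of sharing only the $N-1$ differences is due to \cite{FLK2}.
\item \emph{Layers.} For each $i$, the users store an independent key layer with parameters $(c_i,s_i)$.
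\end{itemize}
Given $\bd$, the server computes the array
\[
G(A)=W_1(A)+\sum_{j\in A}U_{d_j}(A\setminus j),\qquad|A|=t+1,
\]
and uses the cheapest of the following deliveries.
\begin{itemize}
\item \emph{Base delivery.} It sends $G+T$.
\item \emph{Layer delivery.} It conveys $G|_k$ to each user $k$ through a layer with $c_i\ge r_t(\bd)$, as specified in the proof below.
\end{itemize}
Our main theorem gives the rate of this scheme.

\begin{theorem}
\label{thm:main}
The scheme $SCC_{layers}$ is perfectly secretive. Its memory is
\[
M=1+\frac{(N-1)t}{K-t}+E,\qquad E=\sum_i\Big(1+\frac{(c_i-1)s_i}{K-s_i}\Big),
\]
and for every $\bd$ its rate satisfies
\[
R_\bd\le\min\Big\{\frac K{t+1},\ \min_{i:\,c_i\ge r_t(\bd)}\Big(r_t(\bd)+\frac{K-1-s_i}{s_i+1}\Big)\Big\}.
\]
In particular, the layers can be chosen to give either of the following.
\begin{itemize}
\item[(a)] $R_\bd\le r_t(\bd)$ for all $\bd$, with $E=1+\frac{(K-1)(K-1-t)}{t+1}$. The average rate is then at most \eqref{eq:claimed} with $\Delta_t$ deleted.
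\item[(b)] For any given $\epsilon>0$, $R_\bd\le(1+\epsilon)r_t(\bd)$ for all $\bd$, with $E\le(1+\frac2\epsilon)\lceil\log_2\frac K{t+1}\rceil$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:share}, each cache is independent of $W$. Since $W_{d_k}=W_1+\partial U_{d_k}$, for $A\ni k$ we have
\[
G(A)=W_{d_k}(A)+\sum_{j\in A\setminus k}(U_{d_j}+U_{d_k})(A\setminus j).
\]
So, given the base part of $Z_k$, the entries $G|_k$ and the file $W_{d_k}$ determine each other. Any delivery that gives user $k$ the entries $G|_k$ and nothing more therefore satisfies \eqref{eq:model}. The base delivery does so at rate $K/(t+1)$, because the other entries of $G$ are masked by independent keys that user $k$ lacks.

For the layer delivery, choose a $t$-array $S_1$ with $\partial S_1=W_1$, and put $S_n=S_1+U_n$. Then $G(A)=\sum_{j\in A}S_{d_j}(A\setminus j)$, which has the form \eqref{eq:keyless}. Let $\mathcal I$ be the space of all arrays of this form with one-bit entries. By Lemma~\ref{lem:yma}, its dimension is at most $r_t(\bd)\binom{K-1}t$. Taking all $S_n$ equal shows that $\mathcal I$ contains the space of exact arrays, which has dimension $\binom{K-1}t$. Fix a complement of this subspace in $\mathcal I$.

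In each bit position, write $G=Y_0+Y_1$ with $Y_0$ exact and $Y_1$ in the complement. In coordinates, $Y_0$ has $F$ bits and $Y_1$ has at most $(r_t(\bd)-1)F$ bits. Let $\phi_kY_1$ be the unique exact array that agrees with $Y_1$ on the sets containing $k$. Then $Y_0+\phi_kY_1$ is the exact array that agrees with $G$ on these sets, so it is equivalent to $G|_k$. The map $\phi_k$ is linear and is the same in every bit position. Group the bit positions into $\binom{K-1}{s_i}$ equal blocks. Lemma~\ref{lem:layer} then conveys $G|_k$, and nothing more, at the stated rate.

For (a), use one layer with $c=K/(t+1)$ and $s=K-1$. For (b), use $c_i=2^i$ for $1\le i\le\lceil\log_2\frac K{t+1}\rceil$, and choose $s_i$ by \eqref{eq:rule} with $\mu=2/\epsilon$. The first layer with $c_i\ge r_t(\bd)$ has $c_i\le2r_t(\bd)$, so its rate exceeds $r_t(\bd)$ by at most $\epsilon r_t(\bd)$. If $t=K-1$ there are no layers, and the base delivery has rate $1=r_t(\bd)$.
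\end{IEEEproof}

By Remark~\ref{rem:false}, the rate in (a) cannot in general be reached at memory $M_t$. When the memory allows only a few layers, we serve the tail of the demand separately. This meets the bound of Theorem~\ref{thm:conv}.

\begin{theorem}
\label{thm:ach}
Let $0<\gamma\le1/2$, and let $L\ge0$ be an integer with $L\le(1-\gamma)(M-1)$. For any thresholds $\bm=(m_1,\dots,m_L)$, there is a secretive scheme with memory $M$ and $R_\bd\le\frac4\gamma\Phi_\bm(\bd)$ for all $\bd$.
\end{theorem}
\begin{IEEEproof}
A constant demand is served by sending the file. If $L=0$, use only the base. Choose $t$ by \eqref{eq:rule} with $c=N$ and $\mu=M-1$, or take $t=0$ if $M=1$. The rate is at most $P$.

Let $L\ge1$, so that $M\ge2$, and put $\alpha=\gamma/3$. Choose $t$ by \eqref{eq:rule} with $c=N$ and $\mu=\alpha(M-1)$. Give layer $i$ the parameter $c_i=m_i+1$, and choose $s_i$ by \eqref{eq:rule} with $\mu=\alpha$. Give each user also a private key of $\lfloor\alpha F\rfloor$ bits. The memory used is at most
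\[
1+\alpha(M-1)+L(1+\alpha)+\alpha\le1+L+3\alpha(M-1)\le M.
\]
The base delivery has rate at most $P/\alpha$. It remains to achieve rate at most $4(m+u)/\gamma$ for each $m=m_i$, where $u=\tau_\bd(m)$. We may assume $m\ge1$, since otherwise $m+u=K\ge P$.

If $ut>\alpha(K-1)$, the base delivery has rate $K/(t+1)\le(K-1)/t<u/\alpha$, which suffices.

Suppose that $ut\le\alpha(K-1)$, and let $\cU$ be the set of the $u$ tail users. Use layer $i$ with $Y_0=0$ and with $Y_1$ made of the at most $m$ files demanded outside $\cU$. Let $\phi_k$ select $W_{d_k}$ for $k\notin\cU$, and let $\phi_k=0$ for $k\in\cU$. This serves the users outside $\cU$ at rate at most $m+1+m/\alpha$, and it reveals nothing to those in $\cU$.

For $k\in\cU$, define a $t$-array on the ground set $[K]\setminus\cU$ by $T_k(B)=T(B\cup k)$. By Lemma~\ref{lem:share}, $\partial T_k$ is a uniform pad whose length, in files, is
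\[
\binom{K-1-u}t\Big/\binom{K-1}t\ge1-\frac{ut}{K-1}\ge1-\alpha.
\]
The first inequality is the union bound for a random $t$-subset of $K-1$ points to meet $u$ given points. It also shows that $t\le K-u-1$, as the lemma requires.

The arrays $T_k$ use disjoint entries of $T$. A user in $\cU\setminus k$ stores no entry of $T_k$. A user $j\notin\cU$ stores only $T_k|_j$, which is independent of $\partial T_k$. So, given the cache of any user, the pads of the other users are independent and uniform. Complete each pad to $F$ bits with the private key of its owner $k$, and send its sum with $W_{d_k}$. This delivery is secretive, and its total rate is at most $m+1+m/\alpha+u\le4(m+u)/\gamma$.
\end{IEEEproof}

\begin{corollary}
\label{cor:char}
Consider any secretive scheme with memory $M$ and profile rates $\bar R_\bd$. In each of the following cases, one scheme from Theorem~\ref{thm:ach} has rate at most $204\,\gamma^{-3}\bar R_\bd$ for all $\bd$ simultaneously.
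\begin{itemize}
\item[(a)] $M$ is not an integer, $\gamma=\operatorname{dist}(M,\mathbb Z)/\lceil M\rceil$, and the new scheme has the same memory $M$ and $\lfloor M\rfloor-1$ thresholds.
\item[(b)] $M\ge1$ is arbitrary, $\gamma=\eta/6$ for some $0<\eta\le1$, and the new scheme has memory $1+(1+\eta)(M-1)$.
\end{itemize}
For non-integer $M$, the optimal average rate under any symmetric demand distribution equals $\min_\bm\mathbb E\,\Phi_\bm(\bd)$ up to a factor depending only on $M$. The minimum is over lists of $\lfloor M\rfloor-1$ thresholds.
\end{corollary}
\begin{IEEEproof}
In case (a), $L=\lfloor M\rfloor-1$ satisfies the hypotheses of both Theorem~\ref{thm:conv} and Theorem~\ref{thm:ach}. This also proves the last statement.

In case (b), take the least $L\ge0$ with $M\le(1-\gamma)(L+2)$, and apply Theorem~\ref{thm:conv}. If $L\ge1$, then $M-1>L-\gamma(L+1)\ge(1-2\gamma)L$. Since $(1-\gamma)(1-2\gamma)(1+\eta)\ge1$, Theorem~\ref{thm:ach} applies with the same $L$ at the larger memory. It also applies if $L=0$. Finally, $P$ does not increase with the memory.
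\end{IEEEproof}

\begin{corollary}
\label{cor:exp}
Let $N\ge K$, and let $\rho$ be the infimum of $\max_\bd R_\bd/N_e(\bd)$ over secretive schemes with memory $M$. For non-integer $M$, we have $\rho=\Theta(K^{1/\lfloor M\rfloor})$, with constants depending only on $M$. For arbitrary $M$, keeping $\rho$ bounded as $K\to\infty$ requires $M=\Omega(\log K)$.
\end{corollary}
\begin{IEEEproof}
The thresholds $m_i=\lfloor K^{i/(L+1)}\rfloor$ give $\Phi_\bm(\bd)\le K^{1/(L+1)}N_e(\bd)$ for all $\bd$. Theorem~\ref{thm:ach}, with $\gamma$ and $L$ as in Corollary~\ref{cor:char}(a), gives the upper bound.

For the lower bound, take thresholds from Theorem~\ref{thm:conv} and suppose that $P>4$. List $1$, the thresholds in $(1,P/4)$, and $P/4$ in increasing order. Two consecutive entries $m<m'$ satisfy $m'/m\ge(P/4)^{1/(L+1)}$. Let $\bd$ spread the users as evenly as possible over $2m$ files. Then $\tau_\bd(m)\ge m\lfloor K/(2m)\rfloor\ge K/4\ge m'$. Every threshold is at most $m$ or at least $m'$, so $\Phi_\bm(\bd)\ge m'$. Hence
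\[
\rho\ge\frac{\gamma^2}{102}\,(P/4)^{1/(L+1)}.
\]
This also holds for $P\le4$, since $\rho\ge1$. As $P\ge K/M$, the same $\gamma$ and $L$ as before prove the first claim. Taking $\gamma=1/2$ and $L=\lceil2M\rceil-2$ instead gives $K\le4M(408\rho)^{2M}$, which proves the second.
\end{IEEEproof}

\begin{remark}
For $N=K$ and fixed $t$, the base takes bounded memory, and $r_t(\bd)\le N_e(\bd)$. Corollary~\ref{cor:exp} then shows that, for fixed $\epsilon$, the order $\log K$ in Theorem~\ref{thm:main}(b) cannot be lowered by any scheme. We have not optimized the constants. At integer $M\ge2$, our characterization holds only with the memory slack of Corollary~\ref{cor:char}(b).
\end{remark}

We finally return to the criterion analysed in \cite{SCK}, which asks only that no additional share of an undemanded file be decodable. Under it, the term $\Delta_t$ can be removed at no cost. We use the basic key assignment of Fiat and Naor \cite{FiN}, in which each user holds all keys but its own.

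\begin{theorem}
\label{thm:weak}
Let $1\le t\le K-2$, and place the shares as in $SCC_{keys}$. There is a scheme with memory
\[
\frac{Nt}{K-t}+\frac{K-1}{\binom{K-1}t}\le M_t
\]
and rate $r_t(\bd)$ in which every user $k$ decodes its file, and each single share $S_n^B$ with $n\ne d_k$ and $k\notin B$ is independent of $(Z_k,X_\bd)$. If the caches consist of these shares and of keys independent of all shares, no decodable delivery has a smaller rate for any $\bd$.
\end{theorem}
\begin{IEEEproof}
Take independent uniform keys $V_1,\dots,V_K$ of $F_s$ bits, and let user $k$ store all of them except $V_k$. Given $\bd$, put
\[
\tilde S_n^B=S_n^B+\sum_{j\notin B:\ d_j\ne n}V_j.
\]
Form the sums \eqref{eq:keyless} from $\tilde S$, and send those whose index contains a leader. The rate is $r_t(\bd)$. The key $V_k$ does not occur in $\tilde S_n^B$ when $k\in B$ or $n=d_k$. So user $k$ knows every $\tilde S_n^B$ with $k\in B$. By Lemma~\ref{lem:yma} it obtains all $\tilde S_{d_k}^B$, and it can remove the keys from them.

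By ($*$), the strings $\tilde S_n^B$ with $k\notin B$ are jointly uniform given $(Z_k,V_k)$. Thus $V_k$ is independent of $(Z_k,\tilde S)$. This pair determines $X_\bd$, and it determines $S_n^B+V_k$ when $n\ne d_k$ and $k\notin B$. Such a share is therefore uniform given $(Z_k,X_\bd)$.

The lower bound follows the argument of \cite{YMA}. Number the leaders $1,\dots,N_e(\bd)$, and let $D_i=(W_{d_1},\dots,W_{d_i})$. Decodability gives
\[
H(X_\bd\mid Z_{[i-1]},D_{i-1})\ge H(W_{d_i}\mid Z_{[i]},D_{i-1})+H(X_\bd\mid Z_{[i]},D_i).
\]
By ($*$), the first term on the right is the total size of the shares of $W_{d_i}$ that no user in $[i]$ stores, namely $\binom{K-i}t/\binom{K-1}t$. Summing over $i$ and using \eqref{eq:rt} gives $R_\bd\ge r_t(\bd)$.
\end{IEEEproof}

\begin{remark}
Under uniform demands, the average rate in Theorem~\ref{thm:weak} is strictly below \eqref{eq:claimed} whenever $K\ge t+3$, because $\Delta_t>0$ when $t+1$ users demand one file and the rest demand another. Like $SCC_{common}$, this scheme does not satisfy \eqref{eq:model}.
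\end{remark}

\begin{example}
Let $N=K=1000$ and $M=M_3\approx4.009$. Suppose that two files are demanded, each by $500$ users. Neither the files nor the two groups are known at placement. The schemes of \cite{RPKP,FLK2} have rate about $250$. The scheme $SCC_{common}$ has $\Delta_3=998\binom{499}3$ and rate about $126$, and it leaks.

Take $SCC_{layers}$ with $t=1$ and one layer $(c,s)=(2,500)$. Its memory is $4$. For this demand, its rate is at most
\[
\frac{999+998}{999}+\frac{499}{501}<3,
\]
with perfect secrecy. The price is that its worst-case rate is $500$ instead of $250$.
\end{example}

\end{document}
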